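# Minimax quantile estimation for varying coefficient partially linear models with calibrated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for the linear coefficients of a varying coefficient partially linear quantile model in which some covariates are calibrated from a $d$-dimensional ancillary variable. The calibration function has Hölder smoothness $s$. The varying coefficients and the conditional distribution function of the response have smoothness $\gamma\ge2$. The covariates are bounded, the design densities are bounded above and below, and the measurement error is independent of the other variables and has $2\lceil\gamma\rceil$ moments. Its law is unknown, and the conditional law of the response need not be continuous in the covariates. The exponent is an explicit function of $s/d$ and $\gamma$, and its number of regimes is unbounded as $\gamma$ grows. A multiscale estimator that uses $s$ and $\gamma$ attains it. The lower bounds match, up to a logarithmic factor in one regime, even for a uniform design and known normal errors. Root-$n$ estimation is possible uniformly if and only if $s\ge d/2$, and a version of the estimator is asymptotically normal when $s>d/2$.

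*Key words and phrases.* Ancillary variables, errors-in-variables, generated regressors, minimax rates, quantile regression, varying coefficient models.

## 1 Introduction

A partially linear varying coefficient model gives constant effects to some covariates and lets the effects of the others change with an index. At a quantile level $\kappa\in(0,1)$ it reads
$$Q_\kappa(Y\mid\mathcal O)=\beta^\top\xi+\theta^\top W+\alpha(U)^\top X. \tag{1.1}$$
Here $U$ is scalar, the first coordinate of $X$ is one, and $\alpha(\cdot)$ is unknown. Wang, Zhu and Zhou (2009) and Kai, Li and Zou (2011) studied this model with all covariates observed. In de-noised regression and rational expectation models, $\xi$ is instead an unknown function of an ancillary variable $V\in[0,1]^d$. It is seen only through
$$\eta=\xi(V)+e. \tag{1.2}$$
We write $\mathcal O=(V,W,X,U)$ and observe $n$ independent copies of $(Y,\eta,\mathcal O)$.

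Least-squares methods under (1.2) were developed by Cai, Naik and Tsai (2000), Cui, He and Zhu (2002) and Zhou and Liang (2009). Zhang, Zhou, Cui and Xu (2018) introduced the quantile model (1.1)–(1.2), with $e$ independent of $(Y,\mathcal O)$. They substitute an undersmoothed estimate of a twice differentiable $\xi$ into the check loss, and they take $d=1$ because of the curse of dimensionality.

This leaves open how much accuracy calibration must cost. In linear mean regression, one can replace $\xi$ by $\eta$ in the residual and use functions of $V$ as instruments, so calibration creates no bias. A quantile residual passes through an indicator, and this device fails. The resulting bias involves the conditional density of $Y$ and its derivatives, which the model allows to vary arbitrarily with $V$.

We determine the cost. Suppose that $\xi$ has smoothness $s$, and that $\alpha$ and the conditional distribution function of $Y$ have smoothness $\gamma\ge2$. Put $t=s/d$. Under the boundedness, moment and independence conditions of Section A.1, the minimax rate for $(\beta,\theta)$ is $n^{-r}$, where
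$$r=\min\Big\{\frac12,\ \frac{\gamma t}{1+2t},\ \min_{1\le m\le\gamma-1}r_m\Big\},\qquad r_m=\frac{\gamma-m+m(2m-1)t}{2\gamma-1}, \tag{1.3}$$
and $m$ is an integer. The rate is exact, except for a logarithmic gap when the middle term is the unique minimum. Three consequences follow.

- The root-$n$ threshold is $s=d/2$ for every $\gamma\ge2$. Additional smoothness of the response density does not move it.
- Below the threshold, each order $m$ of the calibration bias can become the limiting factor.
- The rate is attained without knowing the law of $e$, and it cannot be improved when $e$ is known to be normal.

Existing two-step theory does not give these results. Chen, Linton and Van Keilegom (2003) allow nonsmooth criteria but require a first-step error $o_P(n^{-1/4})$. Bhattacharya (2020) treats quantile regression after a root-$n$ parametric first step. The usual orthogonal score (Chernozhukov et al., 2018) would need an estimate of a weight function that is here merely measurable. The higher-order corrections of Mackey, Syrgkanis and Zadik (2018), Bonhomme et al. (2026) and Chernozhukov and Shi (2026) rely on derivatives of the moment function. In our problem these are derivatives of an unknown conditional density. We know of no earlier minimax lower bound for (1.1)–(1.2).

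Several of our tools have a history. Products of independent multiresolution estimates appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Unbiased estimation of polynomials in a noisy covariate is the corrected score idea of Stefanski (1989); Wang, Stefanski and Zhu (2012) applied corrected losses to quantiles. Evdokimov and Zeleneev (2023) estimate measurement error moments through additional moment conditions. Our lower bounds use mixtures, as in Lepski, Nemirovski and Spokoiny (1999) and Robins et al. (2009), and connected components of a random design, as in Shen et al. (2020) and Aronow and Lopatto (2026). The main new steps are a response bandwidth tied to the product of the calibration resolutions, a triangular system that removes the error law, and two lower-bound constructions under a uniform design.

Section 2 constructs the estimator and gives its rate and limiting distribution. Section 3 gives the lower bounds, and Section 4 works out examples. Conditions and proofs are in the Appendix.

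## 2 Semiparametric quantile regression by multiscale calibration

Let $q=q(\mathcal O)$ denote the right side of (1.1). Let $G(y)=P(Y\le y\mid\mathcal O)$ and $f=G'(q)$. We write $\mathcal P$ for the class of laws satisfying Conditions (C1)–(C5), which involve a constant $A$. Put
$$t_*=\frac t{1+2t},\qquad\delta_n=n^{-t_*},\qquad\epsilon_n=n^{-r},\qquad N=\lceil\gamma\rceil-1.$$
In constructing the estimator, we first replace $s$ by $d$ if $s>d$, and replace $\gamma$ by $2$ if $s\ge d/2$. Neither change affects $r$, and the conditions are preserved up to constants.

The sample is divided into a fixed number of folds of equal size $n_0\asymp n$, and any remainder is discarded. The symbol $\mathbb P_n$ denotes an average over the indicated fold. The symbol $P[\cdot]$ denotes integration over a new observation with all estimates held fixed, and $\|g\|^2=P|g|^2$.

### 2.1 Covariate calibration

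A dyadic cube of level $l$ has side $2^{-l}$. Put $k_l=n_02^{-ld}$. Let $l_*$ be the last level with $k_l\ge n_0^{2t_*}$, and let $L$ be the last level with $k_l\ge1$. For a given fold, call a cube $Q$ *regular* if
$$\frac{n_0}{2A}\int_Q\pi^2\le\sum_{V_i\in Q}\pi(V_i)^2\le2An_0\int_Q\pi^2$$
for every polynomial $\pi$ of degree less than $s$.

Starting from $[0,1]^d$, split a cube of level less than $l$ whenever all of its children are regular. On each cube of the final partition, regress $\eta$ by least squares on the polynomials of degree less than $s$. Call the resulting function $\hat\xi_l$, and set $\hat\xi_l=0$ if $[0,1]^d$ is not regular. The *pilot* of the fold is $\hat\xi_{l_*}$ with its coordinates truncated to $[-A,A]$.

### 2.2 Estimation and main results

Let $\pi(U)$ be an orthonormal basis of the piecewise polynomials of degree at most $N$ on $J=\lceil n^{r/\gamma}\rceil$ equal subintervals of $[0,1]$. Put
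$$S=(\xi^\top,W^\top)^\top,\qquad\mathbf B=\big(S^\top,(X\otimes\pi(U))^\top\big)^\top,\qquad q_\vartheta=\vartheta^\top\mathbf B.$$
The central task is to estimate $P[\psi\{G(q_\vartheta)-\kappa\}]$ for a given $\vartheta$ and a given instrument $\psi(\mathcal O)$. This uses $N+2$ folds $I_0,I_1,\dots,I_N,I$.

Let $b$ be the block of $\vartheta$ that multiplies $\xi$, and put $\zeta=b^\top\xi$. Let $\hat\zeta$ be $b^\top$ times the pilot of $I_0$, and let $\hat\zeta_{j,l}=b^\top\hat\xi_l$ be computed from $I_j$. Then $\hat q=q_\vartheta-\zeta+\hat\zeta$ is observable, and $q_\vartheta=\hat q+D$ with $D=\zeta-\hat\zeta$. We will estimate the Taylor expansion of $G(\hat q+D)$.

For $l\in\mathcal L=\{l_*,\dots,L+1\}$ and $1\le j\le N$, define
$$D_{j,l}(v,z)=\begin{cases}\hat\zeta_{j,l_*}(v)-\hat\zeta(v),&l=l_*,\\ \hat\zeta_{j,l}(v)-\hat\zeta_{j,l-1}(v),&l_*<l\le L,\\ z-\hat\zeta_{j,L}(v),&l=L+1.\end{cases}$$
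These increments sum to $z-\hat\zeta(v)$. We reset $k_{L+1}=1$. For $\mathbf l=(l_1,\dots,l_m)\in\mathcal L^m$ and an integer $p\ge0$, put
$$k_{\mathbf l}=\prod_{j=1}^mk_{l_j},\qquad\Pi_{\mathbf l,p}(v,z)=\{z-\hat\zeta(v)\}^p\prod_{j=1}^mD_{j,l_j}(v,z).$$

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,N$. For $m\ge1$, define
$$a_{\mathbf l}=\big(n\epsilon_n^2k_{\mathbf l}^{1-2c_*}\big)^{-1/(2m-1)},\qquad K_{\mathbf l}(y)=a_{\mathbf l}^{-m}K^{(m-1)}(y/a_{\mathbf l}), \tag{2.1}$$
where $c_*$ is the constant in Lemma A.1. For $m=0$, put $K_\emptyset(y)=I\{y\ge0\}-\kappa$. Averaging over the fold $I$, let
$$T_p(\psi,\lambda)=\sum_{m=0}^{N-p}\frac1{m!}\sum_{\mathbf l\in\mathcal L^m}\mathbb P_n\Big[\psi\,K_{\mathbf l}(\hat q-Y)\sum_{i=0}^N\frac{\lambda_i}{i!}\,\partial_z^i\Pi_{\mathbf l,p}(V,b^\top\eta)\Big]. \tag{2.2}$$

The coefficients $\lambda_i$ remove the moments of $b^\top e$. Set $\hat\lambda_0=1$ and $\hat\lambda_1=0$, and obtain $\hat\lambda_2,\dots,\hat\lambda_N$ from the linear equations
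$$T_p(1,\hat\lambda)=0,\qquad p=1,\dots,N-1. \tag{2.3}$$
There is nothing to solve when $N=1$. The moment estimate is $\hat T(\psi,\vartheta)=T_0(\psi,\hat\lambda)$.

Estimation now has three stages. Every step uses fresh folds, and singular linear systems are assigned the zero solution.

1. Obtain $\hat{\mathbf B}$ from $\mathbf B$ by replacing $\xi$ with a pilot. Let $\vartheta_0$ minimize $\mathbb P_n\rho_\kappa(Y-\vartheta^\top\hat{\mathbf B})$, where $\rho_\kappa(y)=y(\kappa-I\{y<0\})$.
2. Compute $\hat H=\mathbb P_n[\hat{\mathbf B}\hat{\mathbf B}^\top n^{1/6}K\{n^{1/6}(\vartheta_0^\top\hat{\mathbf B}-Y)\}]$.
3. Perform $\lceil2\gamma\rceil+1$ updates $\vartheta_{j+1}=\vartheta_j-\hat H^{-1}\hat T(\hat{\mathbf B},\vartheta_j)$.

Let $(\hat\beta,\hat\theta)$ be the block of the last iterate that multiplies $S$.

**Theorem 1.** *Let $s>0$ and $\gamma\ge2$. Under Conditions (C1)–(C5),*
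$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(|\hat\beta-\beta|+|\hat\theta-\theta|>Cn^{-r}\big)=0.$$

**Remark 1.** The Taylor remainder has order $\delta_n^\gamma$, which gives the middle term of (1.3). At the finest resolution, the $m$th Taylor term with bandwidth $a$ has bias of order $a^{\gamma-m}n^{-mt}$ and standard deviation of order $(na^{2m-1})^{-1/2}$. Balancing these gives $n^{-r_m}$. Coarser increments are larger but less noisy, so (2.1) gives them smaller bandwidths. The conditional density is never estimated as a function of $V$.

**Remark 2.** Equations (2.3) use the quantile restriction itself, with instruments $D^p$, to learn the moments of $b^\top e$. The best rate known for estimating $\mathrm{Var}(e)$ from $(V,\eta)$ alone, when $s\le1$ and $t<1/4$, is $n^{-4t/(1+4t)}$; see Aronow and Lopatto (2026). This can be slower than $n^{-r}$. For $\gamma=6$ and $t=1/9$, the two exponents are $4/13$ and $14/33$.

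When $s>d/2$, we make three changes. We take $J=\lceil n^{1/4}\log n\rceil$. In the last update we retain only the levels with $k_l\ge\log^2n$. Finally, we average the estimator over all cyclic shifts of the folds. Call the result $(\check\beta,\check\theta)$. With $a^{\otimes2}=aa^\top$, define
$$\tilde S=S-E(fSX^\top\mid U)\{E(fXX^\top\mid U)\}^{-1}X,\qquad\Lambda=E(f\tilde S^{\otimes2}),$$
$$\Sigma=\kappa(1-\kappa)E(\tilde S^{\otimes2})+\mathrm{Var}(\beta^\top e)\,E\big[\{E(f\tilde S\mid V)\}^{\otimes2}\big].$$

**Theorem 2.** *Suppose that Conditions (C1)–(C5) hold with $s>d/2$ and $\gamma=2$. For each fixed $P\in\mathcal P$,*
$$\sqrt n\begin{pmatrix}\check\beta-\beta\\ \check\theta-\theta\end{pmatrix}\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).$$

**Remark 3.** Zhang et al. (2018) work with $d=1$, $s\ge2$ and $\gamma=2$, and with a twice differentiable design density. In dimension $d$, their undersmoothing conditions correspond to $nh^{2s}\to0$ and $nh^{2d}\to\infty$, which are compatible only if $s>d$. Theorem 2 halves this requirement and needs no smoothness of the design density. It does assume bounded covariates and a fourth moment of $e$.

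## 3 Minimax lower bounds

Let $\underline\epsilon_n=n^{-r}$ if $r=1/2$ or if $r=r_m$ for some integer $1\le m\le\gamma-1$. Otherwise let $\underline\epsilon_n=n^{-r}(\log n)^{-3\gamma}$.

**Theorem 3.** *Let $s>0$ and $\gamma\ge2$, and let the constant $A$ in Conditions (C1)–(C5) be sufficiently large. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\beta}\sup_{P\in\mathcal P}P\big(|\tilde\beta-\beta|\ge c\,\underline\epsilon_n\big)\ge\frac14,$$
*where the infimum is over all estimators. This remains true if it is known that $V$ is uniform, $e$ is standard normal, $\theta=0$ and $\alpha=0$.*

Theorems 1 and 3 and Lemma A.1 give the following.

**Corollary 1.** *Under the conditions of Theorem 3, the minimax exponent is $r$. An estimator of $\beta$ that is root-$n$ consistent uniformly over $\mathcal P$ exists if and only if $s\ge d/2$.*

**Remark 4.** We do not determine the exact logarithmic factor when $r=\gamma t_*$. The estimator uses $s$, $\gamma$ and $A$, and we claim neither adaptation to these constants nor efficiency of the variance in Theorem 2.

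## 4 The exponent in examples

Since $(2\gamma-1)(r_{m+1}-r_m)=(4m+1)t-1$, consecutive lines cross at $t=1/5,1/9,1/13,\dots$. If $\gamma\ge2m+1$, then $r=r_m<1/2$ on an interval containing $t=1/(4m)$. The number of regimes is therefore unbounded in $\gamma$. Table 1 evaluates (1.3) in three cases.

**Table 1.** *The minimax exponent for $t<1/2$. For $t\ge1/2$ it equals $1/2$.*

| $\gamma$ | Range of $t=s/d$ | $r$ |
|---|---|---|
| 2 | $(0,\,1/2)$ | $2t/(1+2t)$ |
| 3 | $(0,\,(5-\sqrt{21})/2]$ | $3t/(1+2t)$ |
| 3 | $[(5-\sqrt{21})/2,\,1/2)$ | $(2+t)/5$ |
| 6 | $(0,\,(17-\sqrt{177})/56]$ | $6t/(1+2t)$ |
| 6 | $[(17-\sqrt{177})/56,\,1/13]$ | $(2+28t)/11$ |
| 6 | $[1/13,\,1/9]$ | $(3+15t)/11$ |
| 6 | $[1/9,\,1/5]$ | $(4+6t)/11$ |
| 6 | $[1/5,\,1/2)$ | $(5+t)/11$ |

## Appendix

### A.1 Conditions

The norm $\|g\|_{C^s}$ is the maximum of the suprema of the derivatives of order less than $s$, including order zero, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest such derivatives. All dimensions are fixed.

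**(C1)** The densities of $V$ on $[0,1]^d$ and of $U$ on $[0,1]$ lie between $1/A$ and $A$.

**(C2)** $|W|,|X|,|\beta|,|\theta|\le A$. With $M=(S^\top,X^\top)^\top$, the least eigenvalue of $E(MM^\top\mid U)$ is at least $1/A$.

**(C3)** Each coordinate of $\xi$ has $C^s$ norm at most $A$. Each coordinate of $\alpha$ has $C^\gamma$ norm at most $A$.

**(C4)** Almost surely, $\|G\|_{C^\gamma(\mathbb R)}\le A$, $G(q)=\kappa$ and $f\ge1/A$.

**(C5)** The error $e$ is independent of $(Y,\mathcal O)$, with $Ee=0$ and $E|e|^{2\lceil\gamma\rceil}\le A$.

Condition (C4) concerns smoothness in $y$ only. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on $P\in\mathcal P$.

### A.2 Preliminary lemmas

**Lemma A.1.**

(i) *$r\le r_m$ for all $1\le m\le N$.*

(ii) *$r\ge\min(1/2,2t_*)$, and $r=1/2$ if and only if $t\ge1/2$.*

(iii) *There is $c_*\in(0,1/2)$ such that, for $1\le m\le N$ and $\mathbf l\in\mathcal L^m$,*
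$$a_{\mathbf l}^{\gamma-m}(k_{\mathbf l}/n^m)^t\le C\epsilon_nk_{\mathbf l}^{-c_*}.$$

**Proof.** Note that
$$r_m=\frac12-\frac{(2m-1)(1-2mt)}{2(2\gamma-1)}.$$
Thus $r_m<1/2$ exactly when $t<1/(2m)$, and only this case needs attention.

For (i), it remains to consider $w=\gamma-m\in(0,1)$. We have
$$(2\gamma-1)(1+2t)(r_m-\gamma t_*)=w+2m(2m-1)t^2-w(2w+4m-3)t.$$
The right side is concave in $w$ and positive at $w=0$. At $w=1$ it equals $(1-2mt)\{1-(2m-1)t\}>0$. Hence $r_m\ge\gamma t_*\ge r$.

For (ii), if $t<1/(2m)$ and $m\le\gamma-1$, then $r_1\ge(1+t)/3\ge2t_*$ when $m=1$, and $r_m\ge mt\ge2t_*$ when $m\ge2$. Also $\gamma t_*\ge2t_*$. If $t<1/2$, then $r\le r_1<1/2$.

In (iii), the ratio of the two sides is a power of $k_{\mathbf l}\in[1,Cn^{2mt_*}]$, so it suffices to check the endpoints. At $k_{\mathbf l}=1$ the inequality is $r\le r_m$. At $k_{\mathbf l}=n^{2mt_*}$, with $c_*=0$, it is
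$$r\le mt_*+\frac{\gamma-m}{2\gamma-1}.$$
This holds strictly, because $mt_*\ge rm/\gamma$ and $(\gamma-m)/(2\gamma-1)>(1-m/\gamma)/2\ge(1-m/\gamma)r$. It therefore also holds for small $c_*>0$. ∎

Write $\hat\xi_l=\bar\xi_l+\tilde\xi_l$, where $\bar\xi_l$ is the conditional mean given the design points of the fold.

**Lemma A.2.** *For $l\le L$, $2\le u\le2N+2$, every $v$, and every nonrandom scalar function $g(\mathcal O)$,*
$$E|\bar\xi_l(v)-\xi(v)|^u\le C(k_l/n)^{ut},\qquad E|\tilde\xi_l(v)|^u\le Ck_l^{-u/2},$$
$$E\big|P[g\tilde\xi_l]\big|^2\le C\|g\|^2/n. \tag{A.1}$$
*In particular, the error of a pilot at any $v$ has $u$th absolute moment at most $C\delta_n^u$.*

**Proof.** For a cube $Q$ of level $j$, let $\pi_Q$ be a Lebesgue-orthonormal basis of the polynomials on $Q$, extended by zero. Put $\Gamma_Q=\sum_i\pi_Q(V_i)^{\otimes2}$. Since $|\pi_Q|^2\le C2^{jd}$, Bernstein's inequality applied to the entries of $\Gamma_Q$ shows that $Q$ is irregular with probability at most $Ce^{-ck_j}$.

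On a regular cube, the least-squares weights are $\pi_Q(v)^\top\Gamma_Q^{-1}\pi_Q(V_i)$. They are bounded by $C/k_j$, at most $2Ak_j$ of them are nonzero, and they reproduce polynomials. The conditional bias is therefore at most $C2^{-js}$. The Marcinkiewicz–Zygmund and Minkowski inequalities give the bound on $\tilde\xi_l(v)$.

For $i\ge1$, the cube containing $v$ has level $l-i$ with probability at most $C\exp(-c2^{(i-1)d})$. Summing over $i$ proves the bias bound. The event that $[0,1]^d$ is irregular contributes only $Ce^{-cn}$.

Finally, put $c_Q=P[g\pi_Q(V)]$. Given the design, the second moment in (A.1) is at most $C\sum_Qc_Q^\top\Gamma_Q^{-1}c_Q$, summed over the partition. Bessel's inequality gives $\sum_Q|c_Q|^2\le A\|g\|^2$. ∎

**Lemma A.3.** *Let $\vartheta$ and the vector instrument $\psi$ be nonrandom, possibly depending on $n$. If $|b|\le C$ and $\|q_\vartheta-q\|\to0$, then, uniformly over $\mathcal P$,*
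$$\big|\hat T(\psi,\vartheta)-P[\psi\{G(q_\vartheta)-\kappa\}]\big|=\|\psi\|\,O_P\big(\epsilon_n+\delta_n\|q_\vartheta-q\|\big).$$

**Proof.** *Step 1. Reparametrization.* Let $\mu_i=E(b^\top e)^i$ and $\nu_i=\sum_{j\le i}\binom ij\lambda_j\mu_{i-j}$. For every polynomial $\Pi$ of degree at most $N$, Taylor's formula gives
$$E\sum_i\frac{\lambda_i}{i!}\Pi^{(i)}(z+b^\top e)=\sum_i\frac{\nu_i}{i!}\Pi^{(i)}(z). \tag{A.2}$$
The linear map $\lambda\mapsto\nu$ is unit triangular, and both it and its inverse are bounded. We may thus write
$$T_p(\psi,\lambda)=\sum_i\nu_iT_{p,i}(\psi),$$
where $T_{p,i}$ is (2.2) at the $\lambda$ corresponding to the $i$th unit vector. The constraints $\lambda_0=1$, $\lambda_1=0$ become $\nu_0=1$, $\nu_1=0$. Steps 2 and 3 bound second moments for scalar $\psi$. The vector case follows by summing over coordinates.

*Step 2. Sampling error in the fold $I$.* Put $G_0=G(\hat q)-\kappa$ and $G_m=G^{(m)}(\hat q)$. Condition on $\mathcal O$ and on $I_0,\dots,I_N$. By (C4), for $m\ge1$, the variable $K_{\mathbf l}(\hat q-Y)$ has mean $G_m+\Xi_{\mathbf l}$, where
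$$|\Xi_{\mathbf l}|\le Ca_{\mathbf l}^{\gamma-m},$$
and its second moment is at most $Ca_{\mathbf l}^{1-2m}$. It is conditionally independent of $e$. The function $\Xi_{\mathbf l}$ does not depend on $I_1,\dots,I_N$. For $m=0$ the mean is exactly $G_0$.

Given $I_0$, the increments with different $j$ are independent. By Lemma A.2, the conditional second moment of $D_{j,l}(v,z)$ is at most
$$C\{k_l^{-1}+D(v)^2I(l=l_*)\}\quad\text{if }l\le L,\qquad C(1+z^2)\quad\text{if }l=L+1.$$
Differentiation in $z$ deletes only factors $z-\hat\zeta$ and $D_{j,L+1}$. Since $\delta_n^2\asymp k_{l_*}^{-1}$, averaging over $I_0$ yields, for every $v$,
$$E\{\partial_z^i\Pi_{\mathbf l,p}(v,\zeta(v)+b^\top e)\}^2\le C/k_{\mathbf l}. \tag{A.3}$$
The same bound holds with $e$ replaced by zero.

The centered contribution of $\mathbf l$ therefore has root mean square at most
$$C\|\psi\|(nk_{\mathbf l}a_{\mathbf l}^{2m-1})^{-1/2}=C\|\psi\|\epsilon_nk_{\mathbf l}^{-c_*}.$$
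These bounds sum to $C\|\psi\|\epsilon_n$, because the $k_l$ are geometric. The term $m=0$ contributes at most $C\|\psi\|n^{-1/2}$.

*Step 3. The conditional mean.* We have $\sum_{\mathbf l\in\mathcal L^m}\Pi_{\mathbf l,p}=(z-\hat\zeta)^{m+p}$. By (A.2), the mean of $T_{p,i}(\psi)$ given $I_0,\dots,I_N$ is $\bar T_{p,i}(\psi)+R_{p,i}(\psi)$, where
$$\bar T_{p,i}(\psi)=\sum_{m=0}^{N-p}\frac1{m!}\binom{m+p}iP[\psi G_mD^{m+p-i}],$$
$$R_{p,i}(\psi)=\sum_{m=1}^{N-p}\frac1{m!\,i!}\sum_{\mathbf l\in\mathcal L^m}P[\psi\,\Xi_{\mathbf l}\,\partial_z^i\Pi_{\mathbf l,p}(V,\zeta)].$$
Terms of $\bar T_{p,i}$ with $m+p<i$ are zero. Summing geometric series gives
$$\sum_{\mathbf l\in\mathcal L^m}a_{\mathbf l}^{\gamma-m}\le C(n\epsilon_n^2)^{-(\gamma-m)/(2m-1)}\le C. \tag{A.4}$$
If $N\ge2$, then $r<1/2$ by the convention of Section 2, and this sum tends to zero. In that case (A.3) shows that $R_{p,i}(\psi)$ has root mean square $o(1)\|\psi\|$.

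We need a sharper bound for $i=0$. Abbreviate $D_j=D_{j,l_j}(v,\zeta(v))$. Let $\bar D_j$ be its conditional mean given $I_0$ and the design points of $I_j$. Then
$$\prod_jD_j=\prod_j\bar D_j+\sum_j(D_j-\bar D_j)\prod_{j'<j}\bar D_{j'}\prod_{j'>j}D_{j'}.$$
Lemma A.2 and conditional independence give $E\prod_j\bar D_j^2\le C(k_{\mathbf l}/n^m)^{2t}$. Since $D$ is bounded, Lemma A.1(iii) shows that the first product contributes at most $C\|\psi\|\epsilon_nk_{\mathbf l}^{-c_*}$ in root mean square.

Each $D_j-\bar D_j$ is a signed sum of at most two functions $b^\top\tilde\xi_l$ from $I_j$. Apply (A.1) conditionally on the other folds. The $j$th summand then contributes at most $C\|\psi\|n^{-1/2}a_{\mathbf l}^{\gamma-m}$. By (A.4), $R_{p,0}(\psi)$ has root mean square at most $C\|\psi\|\epsilon_n$.

Taylor's formula and the boundedness of $D$ also give
$$\big|\bar T_{p,0}(\psi)-P[\psi D^p\{G(q_\vartheta)-\kappa\}]\big|\le CP[|\psi||D|^\gamma].$$
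The right side has root mean square at most $C\|\psi\|\delta_n^\gamma\le C\|\psi\|\epsilon_n$. Consequently,
$$T_{p,0}(\psi)=P[\psi D^p\{G(q_\vartheta)-\kappa\}]+\|\psi\|O_P(\epsilon_n). \tag{A.5}$$
This proves the lemma when $N=1$.

*Step 4. The unknown error law.* Let $N\ge2$. Equations (2.3) read
$$\sum_{i=2}^NT_{p,i}(1)\hat\nu_i=-T_{p,0}(1),\qquad1\le p\le N-1.$$
Every term of $\bar T_{p,i}(1)$ containing a positive power of $D$ is $o_P(1)$, and so is $PG_0$. Hence
$$T_{p,i}(1)=\begin{cases}o_P(1),&i\le p,\\ Pf+o_P(1),&i=p+1,\\ O_P(1),&i>p+1.\end{cases}$$
Up to $o_P(1)$, the system is triangular with diagonal entries at least $1/A$. Its inverse is therefore $O_P(1)$.

Since $|G(q_\vartheta)-\kappa|\le A|q_\vartheta-q|$, (A.5) gives $\hat\nu_i=O_P(\epsilon_n+\delta_n\|q_\vartheta-q\|)$ for $i\ge2$. Finally,
$$\hat T(\psi,\vartheta)=T_{0,0}(\psi)+\sum_{i\ge2}\hat\nu_iT_{0,i}(\psi),$$
and $T_{0,i}(\psi)=\|\psi\|O_P(1)$. The lemma follows from (A.5). ∎

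### A.3 Proof of Theorem 1

All stochastic orders here are uniform over $\mathcal P$. By (C3), there is a $\vartheta^\circ$ with first block $(\beta,\theta)$ and $\|q_{\vartheta^\circ}-q\|_\infty\le CJ^{-\gamma}$. By (C1), (C2) and (C4), the eigenvalues of $P\mathbf B^{\otimes2}$ and $H=P[f\mathbf B^{\otimes2}]$ lie in $[c,C]$.

We also have $|\mathbf B|+|\hat{\mathbf B}|\le C\sqrt J$ and $\|\hat{\mathbf B}-\mathbf B\|=O_P(\delta_n)$. Thus the eigenvalues of $P\hat{\mathbf B}^{\otimes2}$ lie in $[c,C]$ with probability tending to one. Lemma A.1(ii), together with $t_*\le1/3$ and $r\le\gamma t_*$, gives
$$J^{-\gamma}\le\epsilon_n,\qquad J\le Cn^{1/4},\qquad J\delta_n\le C,\qquad\sqrt J\epsilon_n\le C\delta_n. \tag{A.6}$$

*Step 1. The initial estimator.* For $x$ in a fixed bounded interval, (C4) gives
$$E\{\rho_\kappa(Y-q-x)-\rho_\kappa(Y-q)\mid\mathcal O\}=\int_0^x\{G(q+z)-\kappa\}\,dz\asymp x^2.$$
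The function $w=\vartheta^{\circ\top}\hat{\mathbf B}-q$ is bounded, and $\|w\|=O_P(\delta_n)$.

Consider the sphere $|\vartheta-\vartheta^\circ|=R\delta_n$, with $R$ fixed. On this sphere, the population loss exceeds its value at $\vartheta^\circ$ by at least $cR^2\delta_n^2-C\|w\|^2$, since $\sqrt J\delta_n\to0$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of the centered empirical loss difference by
$$CR\delta_n\sqrt{J/n}\le CR\delta_n^2.$$
Taking $R$ large and using convexity gives $|\vartheta_0-\vartheta^\circ|=O_P(\delta_n)$.

*Step 2. The Jacobian.* The conditional variance of $\hat H$, in Frobenius norm, is at most $CJ^2n^{-5/6}$. Its conditional mean differs from $P[f\hat{\mathbf B}^{\otimes2}]$ in operator norm by at most
$$Cn^{-1/6}+C\sqrt J\,\|\vartheta_0^\top\hat{\mathbf B}-q\|.$$
Therefore $\|\hat H-H\|_{\rm op}=O_P(\varrho)$, where, by (A.6),
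$$\varrho=\sqrt J\delta_n+Jn^{-5/12}+n^{-1/6}\le CJ^{-1/2}.$$

*Step 3. The updates.* Put $x_j=|\vartheta_j-\vartheta^\circ|$, and suppose that $x_j=O_P(\delta_n)$. We use three facts:
$$|G(q_\vartheta)-\kappa-f(q_\vartheta-q)|\le C(q_\vartheta-q)^2,$$
$$|P[\hat{\mathbf B}w]|\le C\|w\|\ \text{ for every }w,\qquad\|(q_{\vartheta_j}-q_{\vartheta^\circ})^2\|\le C\sqrt Jx_j^2.$$
They give
$$P[\hat{\mathbf B}\{G(q_{\vartheta_j})-\kappa\}]=H(\vartheta_j-\vartheta^\circ)+O_P(\varrho x_j+J^{-\gamma}).$$
It follows that
$$\vartheta_{j+1}-\vartheta^\circ=-\hat H^{-1}\big(\hat T(\hat{\mathbf B},\vartheta_j)-P[\hat{\mathbf B}\{G(q_{\vartheta_j})-\kappa\}]\big)+O_P(\varrho x_j+J^{-\gamma}). \tag{A.7}$$
Apply Lemma A.3 conditionally on the earlier folds. It yields $x_{j+1}=O_P(\varrho x_j+\sqrt J\epsilon_n)$, and in particular $x_{j+1}=O_P(\delta_n)$. Since $\varrho\le Cn^{-r/(2\gamma)}$, after $\lceil2\gamma\rceil$ updates we have $x_j=O_P(\sqrt J\epsilon_n)$.

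For the last update, take the first block of (A.7). The statistic $\hat T$ is linear in its instrument. The relevant instrument is therefore the first block $\hat\psi$ of $\hat H^{-1}\hat{\mathbf B}$. This block has fixed dimension, so $\|\hat\psi\|=O_P(1)$. Lemma A.3 bounds the error by $O_P(\epsilon_n+\varrho\sqrt J\epsilon_n)=O_P(\epsilon_n)$. ∎

### A.4 Proof of Theorem 2

Here $N=1$ and $1/4<t_*\le1/3$. With the modified $J$, we have
$$J^{-2}=o(n^{-1/2}),\qquad\varrho\sqrt J\to0,\qquad\sqrt{J/n}=o(\delta_n).$$
The preceding proof applies up to the last update. Let $\vartheta$ be the input to that update. By (A.7), the error of its first block is
$$-\big(\hat T(\hat\psi,\vartheta)-P[\hat\psi\{G(q_\vartheta)-\kappa\}]\big)+o_P(n^{-1/2}). \tag{A.8}$$

By block inversion, the first block of $H^{-1}\mathbf B$ is $\{E(f\tilde S_J^{\otimes2})\}^{-1}\tilde S_J$. Here $\tilde S_J$ is the residual from the $f$-weighted projection of $S$ on $X\otimes\pi(U)$. Piecewise polynomials approximate every function in $L_2[0,1]$, so $\tilde S_J\to\tilde S$ in $L_2$. Hence $\|\hat\psi-\psi_*\|=o_P(1)$, where $\psi_*=\Lambda^{-1}\tilde S$.

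Let $L'$ be the last retained level. Steps 2 and 3 of Lemma A.3 bound the sampling and smoothing errors of the retained terms with $m=1$ by
$$O_P\Big(n^{-1/2}\sum_{l_*\le l\le L'}(k_l^{-c_*}+a_l)\Big)=o_P(n^{-1/2}).$$
The increments telescope to $\hat\zeta_{1,L'}-\hat\zeta$, and $\delta_n^2=o(n^{-1/2})$. The expression in parentheses in (A.8) therefore equals
$$(\mathbb P_n-P)[\hat\psi K_\emptyset(\hat q-Y)]+P[\hat\psi G'(\hat q)(\hat\zeta_{1,L'}-\zeta)]+o_P(n^{-1/2}).$$

In the first term, $L_2$ convergence allows us to replace $(\hat\psi,\hat q)$ by $(\psi_*,q)$. In the second, the calibration bias is $O_P\{(\log^2n/n)^t\}=o_P(n^{-1/2})$. By (A.1), the remaining part equals
$$P[g(V)\beta^\top\tilde\xi_{L'}]+o_P(n^{-1/2}),\qquad g(V)=E(\psi_*f\mid V).$$

Since $k_{L'}\ge\log^2n$, Bernstein's inequality shows that all cubes up to level $L'$ are regular with probability tending to one. It also gives $\Gamma_Q/n_0-P\pi_Q^{\otimes2}=o_P(1)$, uniformly over these cubes. Taking one coordinate of $g$ at a time,
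$$P[g\beta^\top\tilde\xi_{L'}]=\frac1{n_0}\sum_{i\in I_1}\hat g(V_i)\beta^\top e_i,\qquad\hat g=\sum_Q\pi_Q^\top(\Gamma_Q/n_0)^{-1}P[g\pi_Q],$$
where the sum is over the cubes of level $L'$.

Replacing $\Gamma_Q/n_0$ by its expectation changes $\hat g$ by $o_P(1)$ in empirical mean square. The resulting function is the $L_2(P)$ projection of $g$ on the piecewise polynomials, and it converges to $g$. We may thus replace $\hat g$ by $g$, and (A.8) becomes
$$-\frac1{n_0}\sum_{i\in I}\psi_*(\mathcal O_i)\big(I\{Y_i\le q(\mathcal O_i)\}-\kappa\big)-\frac1{n_0}\sum_{i\in I_1}g(V_i)\beta^\top e_i+o_P(n^{-1/2}).$$
Under the cyclic shifts, each fold plays each of these two roles once. The two summands are uncorrelated by (C5). The central limit theorem completes the proof. ∎

### A.5 Proof of Theorem 3

Take $V$ and $U$ uniform, $e$ standard normal, $\theta=0$ and $\alpha=0$. Let the coordinates of $W$ and the nonconstant coordinates of $X$ be uniform on $[-1,1]$. These coordinates and $U$ are mutually independent, and independent of $(V,Y)$. For $\tau=\pm1$, take
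$$\xi_1(v)=v_1+x(v),\qquad\xi_i(v)=v_1^i\ \ (i\ge2),\qquad\beta=(1+\tau\Delta,0,\dots,0)^\top.$$
Condition (C2) holds for large $A$ whenever $\|x\|_\infty$ is small.

We construct two priors, indexed by $\tau$. Each gives mass $1-o(1)$ to laws in $\mathcal P$ with the corresponding $\beta$, and the two sample mixtures are at total variation distance at most $1/4$. Any estimator then errs by at least $\Delta$, with probability at least $3/8-o(1)$, under some member of $\mathcal P$. Throughout, $c_1$ is a sufficiently small constant.

If $r=1/2$, take $x=0$, $\Delta=c_1n^{-1/2}$ and $Y=(1+\tau\Delta)V_1+\varepsilon$, with $\varepsilon\sim N(-\Phi^{-1}(\kappa),1)$ independent of $V$. The Kullback–Leibler divergence between the two samples is at most $Cc_1^2$, which suffices. Assume from now on that $r<1/2$.

*Step 1. A common family.* Let $\Theta_\pm$ be smooth distribution functions with densities supported in $\pm[2,3]$. Put $c_0=\min(\kappa,1-\kappa)/2$ and
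$$F_x(z)=c_0\Phi(z)+\{\kappa-c_0\Phi(x)\}\Theta_-(z)+\{1-\kappa-c_0+c_0\Phi(x)\}\Theta_+(z).$$
All three weights are at least $c_0$. For $|z|\le2$, we have $F_x(z)=\kappa+c_0\{\Phi(z)-\Phi(x)\}$.

Given $V=v$, let $Y-v_1$ have distribution function $F_{x(v)}+\Psi$. The perturbation $\Psi$ may depend on $v$. It will be supported in $[-1,1]$, with bounded $C^\gamma$ norm and $\|\Psi'\|_\infty\to0$.

The model requires the $\kappa$th quantile of $Y-v_1$ to be $z_\tau(x)=x+\tau\Delta(v_1+x)$, with $x=x(v)$. Thus (C4) holds provided
$$\Psi(z_\tau(x))=R_\tau(z_\tau(x)),\qquad R_\tau(z)=c_0\Big\{\Phi\Big(\frac{z-\tau\Delta v_1}{1+\tau\Delta}\Big)-\Phi(z)\Big\}. \tag{A.9}$$
The functions $R_\pm$ are entire and are $O(\Delta)$ on bounded subsets of the complex plane. So are their derivatives. Let $\chi$ be a smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$.

*Step 2. The case $r=r_m$, with $m\le\gamma-1$.* Put
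$$h=n^{-1/d},\qquad\omega=h^s,\qquad a=(n\omega^{2m})^{-1/(2\gamma-1)},\qquad\Delta=c_1\omega^ma^{\gamma-m}=c_1n^{-r_m}.$$
Since $t<1/(2m)$, we have $a\to0$, and hence $\Delta/\omega\to0$. Since $r_m\le\gamma t_*<\gamma t$, we also have $a/\omega\to\infty$.

*Step 2.1. The priors.* Let $\varphi$ be smooth, with values in $[0,1]$, equal to one on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Put $\varphi_j(v)=\varphi(v/h-j)$ for the $O(n)$ relevant $j\in\mathbb Z^d$. Take
$$x(v)=\omega\sum_ju_j\varphi_j(v),$$
where the $u_j$ are independent Binomial$(m,1/2)$ variables. Then $\|x\|_{C^s}\le C$ and $\|x\|_\infty\le C\omega$.

In the cell $h(j+[-1/2,1/2)^d)$, write $x(v)=x'+\omega u_j$, where $x'$ does not involve $u_j$. For $\sigma=\pm1$, let $\mathcal I_{\sigma,x'}$ be the polynomial of degree at most $m$ that agrees with $R_{\sigma(-1)^u}$ at the node $z_{\sigma(-1)^u}(x'+\omega u)$, for each $u=0,\dots,m$. In this cell, set
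$$\Psi(z)=\chi(z/a)\,\mathcal I_{\sigma_j,x'}(z),\qquad\sigma_j=\tau(-1)^{u_j}.$$
Then (A.9) holds.

For complex $|x'|\le a$, the nodes are at least $\omega/2$ apart. For $|z|\le3a$, Lagrange's formula gives $|\mathcal I_{\sigma,x'}(z)|\le C\Delta(a/\omega)^m=Cc_1a^\gamma$. The interpolant is holomorphic in $(x',z)$, so Cauchy's estimates give
$$|\partial_{x'}^l\partial_z^i\Psi|\le Cc_1a^{\gamma-l-i}\qquad(|x'|\le a/2) \tag{A.10}$$
for each fixed $l$ and $i$. In particular, $\|\Psi\|_{C^\gamma}\le C$ and $\|\Psi'\|_\infty\to0$. Both priors are therefore supported on $\mathcal P$.

*Step 2.2. Comparison of the mixtures.* Color each index $j$ by its residue modulo $2$. We pass from one prior to the other by changing the value of $\tau$ in the formula for $\sigma_j$, one color at a time. The intermediate laws are probability laws, although they need not belong to $\mathcal P$.

Fix a color. Condition on the design and on all $(u_j,\sigma_j)$ of the other colors. The supports of the $\varphi_j$ of the fixed color are disjoint, so the observations split into independent groups.

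Consider the group of $n_j$ observations in the support of one $\varphi_j$. Write $u=u_j$ and $\sigma=\sigma_j$. One observation $(y,z)=(\eta_1-v_1,Y-v_1)$ has density
$$p_{u,\sigma}(y,z)=\Phi'(y-x)\{F_x'(z)+\Psi'(z)\}.$$
This formula extends smoothly to real $u\in[0,m]$. Inside cell $j$, the function $\Psi$ depends on $\sigma$ but not on $u$. Outside cell $j$, it does not depend on $\sigma$, and it depends on $u$ only through $x'$, which is affine in $u$ with slope at most $\omega$.

Put
$$p_0(y,z)=\Phi'(y)e^{-|y|}\{\Phi'(z)+\Theta_-'(z)+\Theta_+'(z)\},\qquad\|g\|_0^2=\int g^2/p_0.$$
Then $p_{u,\sigma}\ge cp_0$. For $0\le l\le m$, (A.10) and $m\le\gamma-1$ give
$$\|\partial_u^lp_{u,\sigma}\|_0\le C\omega^l,\qquad\|\partial_u^l(p_{u,+}-p_{u,-})\|_0\le Cc_1\omega^la^{\gamma-1/2}. \tag{A.11}$$

The difference between the two mixture densities of the group is
$$2^{-m}\sum_{u=0}^m(-1)^u\binom mu\Big\{\prod_{i=1}^{n_j}p^{(i)}_{u,+}-\prod_{i=1}^{n_j}p^{(i)}_{u,-}\Big\},$$
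where the superscript identifies the observation. This is an $m$th finite difference in $u$. Its tensor-product norm is thus at most the supremum of the norm of the $m$th derivative of the expression in braces. Telescoping the products and applying Leibniz's rule with (A.11) bounds it by
$$C^{n_j}n_j^{m+1}c_1\omega^ma^{\gamma-1/2}.$$
Since each mixture is at least $c^{n_j}\prod_ip_0$, their squared Hellinger distance is at most
$$C^{n_j}c_1^2\omega^{2m}a^{2\gamma-1}=C^{n_j}c_1^2/n,$$
after increasing $C$.

The variable $n_j$ is binomial with bounded mean, so $E[C^{n_j}]$ is bounded. Summing over the $O(n)$ groups shows that changing one color costs at most $Cc_1$ in total variation. There are $2^d$ colors, and a small $c_1$ finishes this case.

*Step 3. The case $r=\gamma t_*$.* Put $\ell_n=(\log n)^{3/2}$, and define $h$ by $nh^{d+2s}=\ell_n^2$. Set
$$\omega=h^s/\ell_n^2,\qquad a=2h^s,\qquad\Delta=c_1\omega^\gamma.$$
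Then
$$nh^d\omega^2=\ell_n^{-2},\qquad\Delta\ge c_1n^{-\gamma t_*}(\log n)^{-3\gamma}. \tag{A.12}$$

*Step 3.1. The priors.* Now choose a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Take $x=\omega\sum_ju_j\varphi_j$, with independent $u_j\sim N(0,\ell_n^2)$. With probability tending to one, $\max_j|u_j|\le\ell_n^2$. On this event, $\|x\|_{C^s}\le C$ and $\|x\|_\infty\le a/2$.

Let $w$ be smooth, with $w(y+1)=-w(y)$ and $w=1$ on $[-1/4,1/4]$. Define
$$\Psi(z)=\chi(z/a)\Big\{\frac{R_+(z)+R_-(z)}2+\frac{R_+(z)-R_-(z)}2\,\tau\,w\Big(\frac{z-x(v)}\omega\Big)\Big\}.$$
For every $u$, we have $|\Psi^{(i)}|\le C\Delta\omega^{-i}$, so this defines a probability law and $\|\Psi\|_{C^\gamma}\le C$. On the event above, $|z_\tau(x)-x|\le2\Delta\le\omega/4$, and (A.9) holds.

*Step 3.2. Marking the informative responses.* Let $\varepsilon_0=C\Delta/\omega$ be a deterministic bound on $\|\Psi'\|_\infty$. Split the density of $Y-v_1$ into two nonnegative parts:
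$$F_x'+\Psi'=\big(F_x'-\varepsilon_0I_{[-2a,2a]}\big)+\big(\varepsilon_0I_{[-2a,2a]}+\Psi'\big).$$
Mark an observation if it comes from the second part. The marks are independent of the design, of $u$ and of $\tau$, and have probability $\pi_0=4a\varepsilon_0$. Since $\gamma\ge2$, (A.12) gives
$$nh^d\pi_0\le Cc_1\omega^{\gamma-2}\le Cc_1. \tag{A.13}$$

The first part is affine in $\Phi(x)$. It remains nonnegative when $\Phi(x)$ is replaced by zero or one. An unmarked response can therefore be generated from $I\{Z_i>0\}$, where $Z_i=x(V_i)+N(0,1)$, by a rule that involves neither $u$ nor $\tau$.

Reveal the design, the marks, all $\eta_i$ and all $Z_i$. Their joint law with $u$ does not depend on $\tau$. Given them, $u$ is normal with precision matrix
$$\Omega=\ell_n^{-2}I+2\omega^2\sum_i\boldsymbol\varphi(V_i)^{\otimes2},\qquad\boldsymbol\varphi=(\varphi_j)_j.$$
It remains to compare the conditional laws of the marked responses. The law of each depends on $(\tau,u)$ only through the function $\tau w\{(\cdot-x(V_i))/\omega\}$.

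*Step 3.3. Absorbing the sign within each cluster.* Use the cells $h(j+[0,1)^d)$. Call a cell occupied if it contains a marked design point, and join occupied cells whose indices are at sup-distance one.

Any $l$ specified cells are all occupied with probability at most $(nh^d\pi_0)^l$. There are at most $nC^l$ connected sets of $l$ cells. By (A.13), for small $c_1$, every cluster has at most $C\log n$ cells with probability tending to one. Since $nh^d$ exceeds a positive power of $n$, every cell also contains at most $2nh^d$ design points with probability tending to one. We work on these events.

For a cluster $\mathcal C$, let $\mathbf v$ be the indicator vector of the vertex set $\bigcup_{j\in\mathcal C}(j+\{0,1\}^d)$. Different clusters have disjoint vertex sets. Replacing $u$ by $u+y\mathbf v$ therefore adds $y\omega$ to $x$ at every marked point of $\mathcal C$, and changes $x$ at no other marked point. As a function of $y$, the law of the marked responses has period two. A shift of $y$ by one has exactly the effect of reversing $\tau$ within $\mathcal C$.

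Write $u=u^\perp+y\mathbf v$, with $y=\mathbf v^\top\Omega u/(\mathbf v^\top\Omega\mathbf v)$. Given the revealed data, $y$ is normal and independent of $u^\perp$. By (A.12),
$$\frac1{\mathrm{Var}(y)}=\mathbf v^\top\Omega\mathbf v\le C(\log n)\big(\ell_n^{-2}+nh^d\omega^2\big)\le\frac C{\log^2n}.$$
The Fourier coefficients of $y$ modulo two have modulus $\exp\{-\pi^2i^2\mathrm{Var}(y)/2\}$, $i\in\mathbb Z$. Its law is thus within $Ce^{-c\log^2n}$ of the uniform law in total variation.

Reversing $\tau$ in one cluster consequently costs at most $Ce^{-c\log^2n}$, whatever the signs in the other clusters. There are at most $n$ clusters, so the distance between the two mixtures tends to zero. Together with (A.12), this completes the proof. ∎
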